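# Online Optimization with Revisions and Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In online optimization with movement costs, a learner with a prediction window of length $w$ can be viewed as writing each decision $w$ times, in $w$ consecutive rounds. Lin, Goel and Wierman showed that such a window gives near-optimal cost under an order of growth condition, but is useless for Convex Body Chasing (CBC). We ask: *what can a learner achieve if it still writes each decision at most $w$ times, but may choose when?* For arbitrary convex costs in $d$-dimensional Euclidean space, including CBC, we show that the optimal competitive ratio is $\Theta(d^{1/(2^w-1)})$. One revision per decision thus reduces the ratio from $\Theta(d)$ to $\Theta(d^{1/3})$. We also achieve ratio $1+\varepsilon$ with $w=\log_2\log_2 d+\mathrm{poly}(1/\varepsilon)$. We give tight trade-offs for every $\ell_p$ norm with $p>1$ and for non-convex costs satisfying the growth condition. Finally, for convex costs in any fixed normed space, the optimal ratio is $1+\Theta(\log w/w)$, with no growth condition.

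## 1 Introduction

Many sequential decision problems charge the learner both for the quality of its actions and for changing them. In round $t$ the learner sees a *hitting cost* $f_t$, picks $x_t\in\mathbb R^d$, and pays $f_t(x_t)$ plus the *movement cost* $\|x_t-x_{t-1}\|$. With convex hitting costs this is Smoothed Online Convex Optimization. With indicators of convex sets it is Convex Body Chasing. Both problems have optimal competitive ratio $\Theta(d)$ in every norm [2, 3, 4].

The usual way to improve on this is to let the learner see $w$ costs at a time. Lin, Goel and Wierman [1] proved that if the hitting costs grow quickly enough away from their minimizers, then Synchronized Fixed Horizon Control (SFHC) has ratio $1+O(1/w)$. They also proved that no finite window improves the ratio of CBC, since the adversary can repeat each request $w$ times.

A window can be described without reference to the future. The learner writes a draft of $x_t$ when $f_t$ arrives, and may redraft it in each of the next $w-1$ rounds. This description separates two restrictions: a *budget* of $w$ drafts per decision, and a *deadline* for using them. Repeating a request exhausts the deadline, but gives the learner no reason to spend its budget.

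Some applications have only the budget. A schedule assembled well before its execution, or a published series of estimates, can be corrected long after an entry first appears, but each entry should change only a few times. We therefore ask: *is it the budget or the deadline that prevents near-optimal cost, and what is each additional draft worth?*

### Contributions of this paper

We show that the deadline is the obstacle, and we determine the value of the budget. For $r>1$ and $R\ge1$, define
$$S_w(r)=1+r+\dots+r^{w-1},\qquad \kappa(w,R)=\min\Big\{k\ge1:\tbinom{w+k}{k}>R\Big\}.$$
For $w\le\log_2R$ we have $\kappa(w,R)=\Theta(wR^{1/w})$. The table compares the competitive ratios in the two models.

| Hitting costs and norm | Window of length $w$ [1, 2, 4] | $w$ drafts (this paper) |
|---|---|---|
| Convex, $\ell_p$ with $1<p\le2$ | $\Theta(d)$ | $\Theta\big(d^{1/(2^w-1)}\big)$ |
| Convex, $\ell_p$ with $2\le p<\infty$ | $\Theta(d)$ | $\Theta\big(d^{1/S_w(p/(p-1))}\big)$ |
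| Convex, $\ell_\infty$ | $\Theta(d)$ | $\Theta(\kappa(w,d))$ |
| Non-convex with growth rate $\lambda\le1$, worst normed space | at most $1+1/(\lambda w)$ | $\Theta(\kappa(w,1/\lambda))$ |

The constants depend only on $p$. All our algorithms are deterministic. The lower bounds in the first two rows allow randomization, while those in the last two are for deterministic learners.

The norm has no effect on the order of the classical ratio, but it matters greatly once revisions are allowed. A constant ratio takes about $\log_2\log_2d$ drafts in $\ell_2$ and $d^{\Omega(1)}$ drafts in $\ell_\infty$. We show that every norm lies between these two.

Further drafts give near-optimal cost for all convex hitting costs (Theorem 5). Ratio $1+\varepsilon$ is achievable with $\log_2\log_2(2d+2)+O(\varepsilon^{-3}\log(1/\varepsilon))$ drafts in Euclidean space, and with $O(d\varepsilon^{-1}\log(1/\varepsilon))$ drafts in any norm. Already on the line, $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ drafts are necessary (Theorem 3).

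Our main algorithm, Layered Synchronization, takes from SFHC the idea of optimizing exactly between anchor points. SFHC anchors at minimizers of the hitting costs, which say little when the costs are flat. We construct anchors from the work function that remain useful after *any* subset of them is deleted. A revision then consists of deleting anchors and optimizing again.

### Related literature

CBC was introduced by Friedman and Linial [5]. The $O(d)$ upper bound is due to Sellke [2] and, for the Euclidean norm, independently to Argue, Gupta, Guruganesh and Tang [3]. Christianson [4] recently proved the matching lower bound in every norm. We use [2] and [4] as black boxes. Better guarantees have relied on growth or curvature [1, 6, 7], restricted requests such as nested bodies [8, 9], or accurate advice [10].

Changing earlier decisions is known as *recourse* and has been studied extensively in network design [11, 12, 13]. Avitabile, Mathieu and Parkinson [14] bound the number of changes to each variable, as we do. In [15], body chasing is a tool for obtaining recourse bounds, and movement itself plays the role of recourse. To our knowledge, revising the trajectory in CBC or smoothed online optimization has not been studied.

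Several of our techniques have precedents. The merging schedule in Section 6 is the binomial transform of Bentley and Saxe [16]. Theorem 2 combines the corresponding recursion with the cube instance of [5]. Lemma 4 extends the standard fact that minimum-norm points of nested convex sets have square-summable steps. Theorem 5(ii) uses centroid cutting, as in [8], with the Gibbs measures of [17]. Doubly exponential trade-offs like ours also arise in batched bandits [18].

## 2 Problem Formulation

Fix a norm on $\mathbb R^d$ and let $x_0=0$. Hitting costs $f_t:\mathbb R^d\to[0,\infty]$ are lower semicontinuous and not identically infinite. In CBC, $f_t$ is zero on a nonempty closed convex set, the *request*, and infinite elsewhere. Write
$$C_t(x)=\sum_{s=1}^t\big(f_s(x_s)+\|x_s-x_{s-1}\|\big),\qquad OPT_t=\min_xC_t(x).$$

**Definition 1.** A *learner with $w$ drafts* maintains a trajectory. In round $t$ it sees $f_t$, writes the entry $x_t$, and may overwrite earlier entries. No entry may be written in more than $w$ rounds. The learner is *$\rho$-competitive* if, on every instance, its trajectory after each round $t$ satisfies $C_t(x)\le\rho\,OPT_t$.

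For randomized learners we take the expected cost on an instance fixed in advance. The case $w=1$ is the classical problem. If $x_t$ may be written only in rounds $t,\dots,t+w-1$, we recover a prediction window of length $w$ with an unknown horizon.

For non-convex costs we use the growth condition of [1], which for norms reads as follows.

**Condition I (Order of Growth).** Each $f_t$ has a minimizer $v_t$ such that $f_t(x)\ge2\lambda\|x-v_t\|$ for all $x$.

The other condition of [1], an approximate triangle inequality, holds automatically for norms. We use two results about the case $w=1$.

**Fact A** (Sellke [2, Theorem 1.1]). In every $d$-dimensional normed space there is a deterministic $(d+1)$-competitive algorithm for finite convex hitting costs, and a $d$-competitive one for CBC.

**Fact B** (Christianson [4, Theorem 1]). There is a universal $c_0>0$ such that, in every normed space of dimension $d\ge2$, every algorithm for CBC, possibly randomized, has ratio at least $c_0d$.

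**Routes.** A *route* from $a$ to $b$ over the rounds $(s,t]$ is a sequence $y_{s+1},\dots,y_t$. With $y_s=a$, its cost is
$$\sum_{i=s+1}^t\big(f_i(y_i)+\|y_i-y_{i-1}\|\big)+\|b-y_t\|.$$
A *tour* is a route from $0$ to $0$. A *bridge* is a cheapest route between given endpoints, and its cost is denoted $D_{s,t}(a,b)$. Bridges exist by lower semicontinuity and coercivity.

The endpoints are not entries of the trajectory. By the triangle inequality, a concatenation of routes with matching endpoints costs at most the sum of their costs. The function $D_{s,t}(a,b)$ is at least $\|a-b\|$ and is $1$-Lipschitz in each argument. It is jointly convex when the hitting costs are convex.

The *work function* $W_t(x)=D_{0,t}(0,x)$ has minimum $OPT_t$. For $s\le t$,
$$W_t(x)=\min_y\big(W_s(y)+D_{s,t}(y,x)\big),\qquad \|x\|\le W_s(x)\le W_t(x).\tag{1}$$

**Phases.** For $L\in2^{\mathbb Z}$, *phase $L$* consists of the rounds with $L/2<OPT_t\le L$. While $OPT_t=0$, our learners write $0$, at no cost and permanently. Restricting an optimal trajectory gives
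$$D_{s,t}(0,0)\le2L\quad\text{whenever }OPT_t\le L.\tag{2}$$
The values $L$ of all phases up to round $t$ sum to at most $4\,OPT_t$. This gives the following *doubling principle*: if the entries of every phase $L$ always form a tour of expected cost at most $\rho L$, then the learner is $4\rho$-competitive.

## 3 The limited power of revisions

We begin with three lower bounds. The first limits the value of a few drafts in every norm.

**Theorem 1.** *Consider any learner for CBC with $w$ drafts, possibly randomized.*

*(i) In $\ell_p^d$ with $2\le p<\infty$, its ratio is at least $c_p\,d^{1/S_w(r)}$, where $r=p/(p-1)$ and $c_p>0$ depends only on $p$.*

*(ii) In every $d$-dimensional normed space, its ratio is at least $c\,d^{1/(2^w-1)}$, where $c>0$ is universal.*

The instance is organized as a tree. Each leaf forces the learner to write some entry twice, and each level above it forces one more draft of that entry. For the leaves we need the following form of Fact B, proved in Appendix A.

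**Lemma 1.** *There is a universal $\gamma\in(0,1]$ with the following property. For every randomized CBC algorithm with $w=1$ in a normed space of dimension $n\ge2$, some instance with optimal cost at most $1$ makes it pay more than $\gamma n$ with probability at least $\gamma$.*

### The tree of requests

Fix $\rho\ge1$ and integers $k\ge0$ and $b\ge1$. Let $N_0=1$, and for $1\le j\le k$ set
$$b_j=2^jb,\quad m_j=\big\lceil(2^{j+2}b_j^2\rho)^rN_{j-1}^{\,r-1}\big\rceil,\quad N_j=m_jN_{j-1},\quad h_j=\frac{2^{-j-1}}{b_jN_j^{1/p}}.$$
Since $1/p+1/r=1$, these choices give
$$m_j\ge b_j,\qquad m_jh_j\ge2\rho b_j,\qquad N_j\le(8^{j+1}b^2\rho N_{j-1})^r.\tag{3}$$
Iterating the last inequality yields
$$N_k\le(C_1\rho)^{r+\dots+r^k},\qquad\text{where }\log C_1=\sum_{j\ge1}r^{1-j}\log(8^{j+1}b^2)<\infty.\tag{4}$$

Take an ordered tree of depth $k$ in which each node of depth $j-1$ has $m_j$ children. Give each non-root node its own coordinate. This uses at most $2N_k$ coordinates. For each node $u$ of depth $j\ge1$, independently draw $\xi_u$ uniformly from $\{2h_j,4h_j,\dots,2b_jh_j\}$. The coordinates of depth $j$ together have norm at most $2^{-j}$, so $\|\xi\|_p\le1$.

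The leaves are processed from left to right, and each issues a nonempty sequence of requests. Every request of a leaf fixes coordinate $u$ to $\xi_u$ for each non-root node $u$ on the path to that leaf. The requests may depend on the values revealed so far, but not on later values or on the learner's random bits.

Let $\tau(u)$ be the last round belonging to node $u$. At the end of each leaf we *mark* one of its entries, using only the history up to then. If the path to a leaf is $u_0,u_1,\dots,u_k$, call the leaf *$j$-stale* when its marked entry is not written during $(\tau(u_j),\tau(u_{j-1})]$. These $k$ intervals are disjoint, and all come after the end of the leaf.

**Lemma 2.** *Suppose the learner is $\rho$-competitive and the optimal cost never exceeds $2$. Then a uniformly random leaf is $j$-stale with probability at most $3/b_j$.*

*Proof.* Fix a node $u$ of depth $j-1$ with children $u^1,\dots,u^m$, where $m=m_j$. Fix one leaf $e_i$ in the subtree of each $u^i$. Let $y_i$ be the value of the marked entry of $e_i$ after round $\tau(u^i)$.

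For $i<m$, the value $\xi_{u^{i+1}}$ is independent of $y_i$. With probability at least $1-1/b_j$, it therefore differs by at least $h_j$ from coordinate $u^{i+1}$ of $y_i$. Suppose this happens and $e_i$ is $j$-stale. After round $\tau(u)$, the marked entry of $e_i$ still equals $y_i$, and that of $e_{i+1}$ is feasible almost surely. The trajectory then has length at least $h_j$ between these two entries.

These stretches share no step, and the expected cost after round $\tau(u)$ is at most $2\rho$. The expected number of $j$-stale leaves among $e_1,\dots,e_m$ is thus at most
$$1+\frac m{b_j}+\frac{2\rho}{h_j}\le\frac{3m}{b_j},$$
by (3). Averaging over $u$ and the choice of leaves proves the lemma. ∎

*Proof of Theorem 1.* For (i), we may assume $d\ge4$. Let the learner be $\rho$-competitive, and set $n=\lceil d/2\rceil$, $k=w-1$ and $b=\lceil12/\gamma\rceil$. Suppose for a contradiction that
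$$\rho N_k\le\gamma^2n/8.\tag{5}$$
Then $2N_k\le d-n$, so the tree leaves $n$ coordinates unused. Let $E$ be their span, and let $\sigma=1/(2N_k)$.

Each leaf first requests that the $E$-component be zero. Given the requests so far, the $E$-components of the learner's subsequent first drafts define a randomized online algorithm for CBC in $E$. Lemma 1, applied at scale $\sigma$, gives an instance for this algorithm. The leaf issues that instance in $E$, together with its constraints on the tree coordinates.

An offline solution moves once to $\xi$ and serves each leaf by a round trip of length at most $2\sigma$ in $E$. Its cost is at most $2$.

In each leaf, the first drafts form a path of length more than $\gamma n\sigma$ with probability at least $\gamma$. By Markov's inequality and (5), the actual trajectory at the end of the leaf is this long with probability at most $2\rho/(\gamma n\sigma)\le\gamma/2$. So with probability at least $\gamma/2$, some entry of the leaf has been written twice by the end of the leaf. Mark such an entry if there is one, and the first entry otherwise.

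By Lemma 2, a random leaf is $j$-stale for some $j$ with probability at most $3/b\le\gamma/4$. With positive probability, some entry is therefore written $2+k=w+1$ times. This is impossible, so (5) fails. By (4),
$$(C_1\rho)^{S_w(r)}\ge\rho N_k>\gamma^2d/16,$$
which proves (i).

For (ii), we transfer the case $p=2$ as in [4]. Milman's theorem [19] states that every $d$-dimensional normed space has subspaces $Z\subseteq Y$ such that $Y/Z$ has dimension at least $d/2$ and is within a universal Banach–Mazur distance $C$ of Euclidean space. Pull requests in $Y/Z$ back to $Y$, and project the learner's entries to $Y/Z$. Projection increases neither the cost nor the number of drafts. Every path in $Y/Z$ lifts to a path of the same length, so the optimal cost is unchanged. We obtain a $C\rho$-competitive Euclidean learner in dimension at least $d/2$, and (i) applies. ∎

The construction also limits learners that use $w$ drafts per entry *on average*. Take $k=w$, $b=6$ and one request per leaf. If the tree fits in $\mathbb R^d$, Lemma 2 forces at least $w+\frac12$ drafts per entry in expectation. By (4), such a learner has Euclidean ratio $\Omega(d^{1/(2^{w+1}-2)})$.

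### Faces of a cube

In $\ell_\infty$, fixing more coordinates costs the offline solution nothing, and a stronger bound holds.

**Theorem 2.** *Every deterministic learner for CBC in $\ell_\infty^d$ with $w$ drafts has ratio at least $\kappa(w,d)$. For convex costs in $\ell_\infty^d$ satisfying Condition I, with $1\le1/\lambda\le d$, every such learner has ratio at least $\kappa(w,1/\lambda)/3$.*

*Proof.* Request $t$ is the face of $[-1,1]^d$ whose first $t$ coordinates equal signs $\sigma_1,\dots,\sigma_t$. The adversary chooses these signs one at a time, and the optimal cost is $1$.

For a point $P$, we define a procedure $G(w,k;P)$. It issues at most $\binom{w+k-1}{w}$ requests and ends in one of two states:

(a) one of its entries has been written more than $w$ times;

(b) the path from $P$ through the current values of its entries has length at least $k$.

For $w\ge1$, the procedure $G(w,0;P)$ does nothing, and (b) holds. For $k\ge1$, the procedure $G(0,k;P)$ issues one request whose new sign differs from the corresponding coordinate of $P$ by at least $1$, and (a) holds. The faces are nested, so this request and all later ones lie at distance at least $1$ from $P$.

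For $w,k\ge1$, first run $G(w-1,k;P)$, which begins with $G(0,k;P)$. Stop if (b) holds. Otherwise some entry $x_s$ has been written at least $w$ times, and its value $P'$ satisfies $\|P'-P\|\ge1$. Now run $G(w,k-1;P')$. If this call ends in (a), or if $x_s$ is rewritten during it, then (a) holds. Otherwise the path has length at least $1$ up to $x_s$ and at least $k-1$ after it, so (b) holds. Pascal's identity bounds the number of requests.

For $k=\kappa(w,d)$, the procedure $G(w,k;0)$ uses at most $d$ requests. Since (a) is forbidden, the learner pays at least $k$.

For the second claim, take $k=\kappa(w,1/\lambda)$ and add $2\lambda\|x-v_t\|_\infty$ to each indicator, where $v_t$ is the center of the face. There are at most $1/\lambda$ requests, so the optimal cost is at most $3$. ∎

### Near-optimal cost on the line

The last bound limits how quickly the ratio can approach $1$.

**Theorem 3.** *Let $0<\varepsilon\le1/12$. In any normed space, a learner that is $(1+\varepsilon)$-competitive for convex costs, possibly randomized, needs $w\ge\frac1{24\varepsilon}\ln\frac1{6\varepsilon}$ drafts.*

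*Proof.* All hitting costs are infinite outside a unit segment starting at the origin, which we identify with $[0,1]$. Let $f_1(x)=1-x$. Put $B_i=(1+6\varepsilon)^i$ and $\delta_i=3\varepsilon B_i$. For each $i\ge0$ with $\delta_i\le1/2$, cycle $i$ presents the four costs
$$\delta_ix,\qquad\delta_i(1-x),\qquad\delta_i(1-x),\qquad\delta_ix.$$
There are at least $\frac1{6\varepsilon}\ln\frac1{6\varepsilon}$ cycles. Before cycle $i$, every constant trajectory in $[0,1]$ costs exactly $B_i$.

The slopes in any interval of rounds after the first sum to at most $1$ in absolute value. By summation by parts, every trajectory therefore costs at least as much as the constant trajectory at its first entry $x_1$.

After the first round of cycle $i$, the optimum is $B_i$ and the learner pays at least $B_i+\delta_ix_1$. Hence $\mathbb E x_1\le1/3$. After the third round, the optimum is $B_i+\delta_i$ and the learner pays at least $\delta_i(1-x_1)$ more. Hence $\mathbb Ex_1\ge1-(1+3\varepsilon)/3\ge7/12$. The entry $x_1$ is thus rewritten in each cycle with probability at least $1/4$. Summing over cycles proves the claim. ∎

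## 4 When do revisions help?

To match these bounds, a learner needs a source of first drafts and a way to improve them. We describe both and then combine them into an algorithm.

### 4.1 Sufficient Conditions

An *$R$-guide* for phase $L$ is a sequence $z_0=0,z_1,z_2,\dots$, computed online, such that $\|z_t\|\le L$ and $C_t(z)\le RL$ as long as $OPT_t\le L$. When a phase begins, the learner simulates its guide from round $1$.

**Lemma 3.** *Convex hitting costs admit $(d+1)$-guides. Hitting costs satisfying Condition I admit $(1+2/\lambda)$-guides.*

The proof is in Appendix B. Guides alone suffice to match Theorem 2. To match Theorem 1 we also use a property of the norm.

**Condition U (Uniform Convexity).** There are $q\ge2$ and $\mu\in(0,1]$ such that, for all $x,y$,
$$\Big\|\frac{x+y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q-\mu\|x-y\|^q}{2}.$$

In $\ell_p$ this holds with $(q,\mu)=(p,2^{1-p})$ for $2\le p<\infty$, by Clarkson's inequality, and with $(q,\mu)=(2,(p-1)/2)$ for $1<p\le2$; see [20].

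### 4.2 Layered Synchronization

Assume convex costs and Condition U, and put $r=q/(q-1)$. The *anchor* of round $t$ is
$$a_t=\arg\min_x\big(W_t(x)^q+\|x\|^q\big).$$

The algorithm partitions the current phase into *blocks*, each with a level and a price:

- A block of level $1$ is a single round $t$. It holds the guide's point $z_t$ and has price $f_t(z_t)+\|z_t-z_{t-1}\|$.
- A block $(s,t]$ of higher level holds a bridge from $a_s$ to $a_t$ and has price $D_{s,t}(a_s,a_t)$.

> **Algorithm 1: Layered Synchronization**
>
> Set $\rho=(d+1)^{1/S_w(r)}$ and $\theta_\ell=2^{\ell-w}\rho$. Begin each phase $L$ with no blocks and a $(d+1)$-guide. In each round $t$ of the phase:
>
> 1. Append round $t$ as a block of level $1$.
> 2. For $\ell=1,\dots,w-1$: if the prices of the current level-$\ell$ blocks sum to more than $\theta_\ell L$, replace these blocks by one block of level $\ell+1$ on their union.

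Levels are non-increasing from left to right, so each union is an interval. An entry is rewritten only when its level rises, and earlier phases are never touched. Hence the algorithm uses at most $w$ drafts.

## 5 Convex hitting costs

We first show that Layered Synchronization matches Theorem 1. We then use it as a subroutine to obtain near-optimal cost.

### 5.1 The optimal trade-off

**Theorem 4.** *Suppose the hitting costs are convex and Condition U holds. Layered Synchronization with $w$ drafts has ratio at most $C\,(d+1)^{1/S_w(r)}$, where $C$ depends only on $q$ and $\mu$. In Euclidean space its ratio is at most $148\,(d+1)^{1/(2^w-1)}$.*

To see where the exponent comes from, take $w=2$ in Euclidean space. The guide pays about $dL$, so it is cut into about $d/\rho$ pieces. The next lemma shows that $n$ disjoint bridges cost only $O(\sqrt n\,L)$. The total is of order $(\rho+\sqrt{d/\rho})L$, and the two terms balance at $\rho=d^{1/3}$.

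**Lemma 4.** *Let $K=2\mu^{-1/q}$ and suppose $OPT_T\le L$. Then $\|a_t\|\le L$ for all $t\le T$. Moreover, for any $n$ disjoint intervals $(s_i,t_i]\subseteq(0,T]$,*
$$\sum_{i=1}^nD_{s_i,t_i}(a_{s_i},a_{t_i})\le Kn^{1/r}L.$$

*Proof.* Let $F_t(x)=W_t(x)^q+\|x\|^q$ and $\Phi_t=F_t(a_t)$. Using $W_t(x)\ge\|x\|$ and comparing with a minimizer of $W_t$, we get
$$2\|a_t\|^q\le\Phi_t\le2L^q.$$
This proves the first claim.

The function $W_s^q$ is convex. Applying Condition U to the inequality $\Phi_s\le F_s((a_s+y)/2)$ gives
$$F_s(y)\ge\Phi_s+\mu\|y-a_s\|^q\quad\text{for all }y.\tag{6}$$

Fix $s<t$. By (1), there is a point $y$ with $W_t(a_t)=u+\Delta$, where $u=W_s(y)\ge\|y\|$ and $\Delta=D_{s,t}(y,a_t)\ge\|y-a_t\|$. We have
$$(u+\Delta)^q\ge u^q+qu^{q-1}\Delta+\Delta^q,\qquad\|a_t\|^q\ge\|y\|^q-qu^{q-1}\Delta.$$
The first inequality follows by integrating $(u+x)^{q-1}\ge u^{q-1}+x^{q-1}$ over $[0,\Delta]$. The second follows from convexity of $x\mapsto x^q$. Adding them and using (6),
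$$\Phi_t\ge F_s(y)+\Delta^q\ge\Phi_s+\mu\big(\|y-a_s\|^q+\Delta^q\big).$$
Since $D_{s,t}(a_s,a_t)\le\|y-a_s\|+\Delta$, it follows that
$$D_{s,t}(a_s,a_t)^q\le\frac{2^{q-1}}\mu(\Phi_t-\Phi_s).$$
In particular $\Phi$ is non-decreasing, so over disjoint intervals the right-hand sides sum to at most $(KL)^q$. Hölder's inequality finishes the proof. ∎

*Proof of Theorem 4.* Fix a phase $L$, and define
$$M_1=d+1,\qquad M_{\ell+1}=K(M_\ell/\theta_\ell)^{1/r}.$$
We claim that all the level-$\ell$ blocks ever created in the phase have total price at most $M_\ell L$. For $\ell=1$ this is the guide's guarantee. Each block of level $\ell+1$ consumes more than $\theta_\ell L$ of level-$\ell$ price, so at most $M_\ell/\theta_\ell$ are created. They are disjoint, and Lemma 4 gives the inductive step.

Unrolling the recursion,
$$\log M_w=r^{1-w}\log(d+1)+\sum_{j=1}^{w-1}r^{-j}\big(r\log K+j\log2-\log\rho\big).$$
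By the choice of $\rho$, the first term equals $\sum_{j=0}^{w-1}r^{-j}\log\rho$. Therefore
$$M_w\le C_2\rho,\qquad\text{where }\log C_2=\sum_{j\ge1}r^{-j}(r\log K+j\log2)<\infty.$$

After any round, the current blocks have total price at most $(\sum_{\ell<w}\theta_\ell+M_w)L\le(1+C_2)\rho L$. To close them into a tour, join the origin to the first anchor, the last anchor $a_s$ to $z_s$, and the current guide point to the origin. These connections cost at most $4L$. By the doubling principle, the ratio is at most $4(5+C_2)\rho$. In Euclidean space $r=2$ and $K^2=8$, so $C_2=32$. ∎

Together with Theorem 1, this proves the first two rows of the table. In particular, a bounded Euclidean ratio is achievable exactly when $w\ge\log_2\log_2d-O(1)$.

### 5.2 Near-optimal cost

Drafts can bring the ratio of CBC arbitrarily close to $1$, which by [1] no prediction window can do.

**Theorem 5.** *Suppose the hitting costs are convex and $0<\varepsilon\le1/2$. There is a deterministic $(1+\varepsilon)$-competitive learner with*

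*(i) $w=\log_2\log_2(2d+2)+O(\varepsilon^{-3}\log(1/\varepsilon))$ drafts in Euclidean space;*

*(ii) $w=O(d\varepsilon^{-1}\log(1/\varepsilon))$ drafts in any $d$-dimensional normed space.*

For fixed $\varepsilon$, the dependence on $d$ is optimal in both parts. For (i) this is Theorem 1. For (ii), Theorem 2 shows that a ratio below $2$ in $\ell_\infty^d$ requires $w\ge d$. Part (ii) and Theorem 3 also show that, in every fixed normed space, the optimal ratio for convex costs is $1+\Theta(\log w/w)$ as $w\to\infty$.

The learner occasionally rewrites most of its trajectory, at rounds we call *checkpoints*. The next lemma chooses the endpoints of these trajectories so that few checkpoints are needed. Let $g_{s,t}(a)=\min_xD_{s,t}(a,x)$ be the optimal cost of the rounds $(s,t]$ when starting from $a$.

**Lemma 5.** *Let $\varepsilon\le1/8$. In each round $s$ of phase $L$, one can choose online a center $\bar a_s$ with $W_s(\bar a_s)\le OPT_s+\varepsilon L$ such that the following holds. If $s_0<\dots<s_n$ are rounds of the phase and*
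$$g_{s_{i-1},s_i}(\bar a_{s_{i-1}})>14\varepsilon L\quad\text{for }1\le i\le n,$$
*then $n\le8d/\varepsilon$. In Euclidean space, another choice of centers gives $n\le2/\varepsilon^3$.*

*Proof.* Let $s<t$ be consecutive rounds of the sequence, and write $g=g_{s,t}$. This function is finite and convex, and
$$g(a)\le\|a-y\|+D_{s,t}(y,x)\quad\text{for all }a,y,x.\tag{7}$$

*Any norm.* Put $\beta=d/(\varepsilon L)$ and $Z_s=\int e^{-\beta W_s(x)}dx$. Let $\pi_s$ have density $e^{-\beta W_s}/Z_s$, and let $\bar a_s$ be its mean. If $x^*$ minimizes $W_s$, integration by parts and convexity give
$$d=\beta\,\mathbb E_{\pi_s}\langle\nabla W_s(x),x-x^*\rangle\ge\beta\,\mathbb E_{\pi_s}[W_s-OPT_s].$$
The integration is valid because $W_s$ is Lipschitz and $W_s(x)\ge\|x\|$. By Jensen's inequality, $W_s(\bar a_s)\le OPT_s+\varepsilon L$. By Markov's inequality, $W_s\le OPT_s+6\varepsilon L$ outside a set of $\pi_s$-measure at most $1/6$.

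By convexity, $g>14\varepsilon L$ on a closed half-space $H$ containing $\bar a_s$. A log-concave distribution gives mass at least $1/e$ to every half-space containing its mean [21], so $\pi_s(H)\ge1/e$.

For $x\in H$, write $W_t(x)=W_s(y)+\Delta$ with $\Delta=D_{s,t}(y,x)$. By (7), $g(x)\le2\Delta$, so $W_t(x)\ge OPT_s+7\varepsilon L$. Thus $W_t-W_s\ge\varepsilon L$ on a set of measure at least $1/e-1/6>1/5$. Since $W_t\ge W_s$ everywhere,
$$Z_t/Z_s\le1-\tfrac15(1-e^{-d})\le\tfrac78.$$
Throughout the phase we have $\|x\|\le W_s(x)\le L+\|x-x^*\|$, so $Z_{s_n}/Z_{s_0}\ge e^{-\beta L}$. Hence $n\ln(8/7)\le d/\varepsilon$, which gives $n\le8d/\varepsilon$.

*Euclidean norm.* Let $\bar a_s$ minimize $G_s(x)=W_s(x)+\varepsilon\|x\|^2/L$, and let $\Psi_s$ be the minimum. Comparing with a minimizer of $W_s$ gives
$$0\le W_s(\bar a_s)\le\Psi_s\le OPT_s+\varepsilon L\le2L.$$
Write $W_t(\bar a_t)=W_s(y)+\Delta$ with $\Delta=D_{s,t}(y,\bar a_t)$. Both $y$ and $\bar a_t$ have norm at most $2L$, so $\varepsilon(\|y\|^2-\|\bar a_t\|^2)/L\le4\varepsilon\Delta\le\Delta/2$. Strong convexity of $G_s$ then gives
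$$\Psi_t\ge G_s(y)+\frac\Delta2\ge\Psi_s+\frac\varepsilon L\|y-\bar a_s\|^2+\frac\Delta2.$$
By (7), $\|y-\bar a_s\|+\Delta>14\varepsilon L$. So either $\|y-\bar a_s\|\ge\varepsilon L$ or $\Delta\ge2\varepsilon L$. In both cases $\Psi_t-\Psi_s\ge\varepsilon^3L$, and therefore $n\le2/\varepsilon^3$. ∎

*Proof of Theorem 5.* It suffices to obtain ratio $1+O(\varepsilon)$ for $\varepsilon\le1/8$. Let $B$ be a deterministic learner with $w_0$ drafts whose ratio is at most a universal constant $\rho_0$. In Euclidean space, Theorem 4 provides one with $w_0=\lceil\log_2\log_2(2d+2)\rceil$. In any norm, Theorem 6 below, which is proved independently, provides one with $w_0=d+1$.

The first round of each phase is a checkpoint. If $s$ is the latest checkpoint, a later round $t$ of the same phase $L$ becomes a checkpoint when $g_{s,t}(\bar a_s)>14\varepsilon L$. At a checkpoint $s$ of phase $L$, the learner does the following.

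1. It *retires* each phase $L'\le\varepsilon L$ that is not yet retired, by permanently rewriting its entries as a cheapest tour.
2. It computes a bridge from $0$ to $\bar a_s$ over $(0,s]$ and copies it into the entries of all unretired phases.
3. It starts a fresh copy of $B$ from $\bar a_s$. This copy manages the new entries until the next checkpoint.

Consider a round $t$ of phase $L$, with latest checkpoint $s$. By (2), the retired phases cost at most $4\varepsilon L$ in total. The copied entries form a final part of the bridge, so they give a route from $0$ to $\bar a_s$ of cost at most $W_s(\bar a_s)\le OPT_t+\varepsilon L$. The entries managed by $B$ cost at most $14\rho_0\varepsilon L$. Since $L<2\,OPT_t$, the ratio is at most $1+(10+28\rho_0)\varepsilon$.

Each entry is written at most $w_0$ times by $B$ and once on retirement. Otherwise it is written only at the checkpoints of at most $\lceil\log_2(1/\varepsilon)\rceil$ phases. By Lemma 5, each phase has at most $1+8d/\varepsilon$ checkpoints, or $1+2/\varepsilon^3$ in the Euclidean case. ∎

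## 6 Non-convex hitting costs

The anchors of Section 4 rely on convexity of the costs and uniform convexity of the norm. Without these, a learner can still synchronize at the origin. This is optimal both for non-convex costs under Condition I and for convex costs in the worst norm.

**Theorem 6.** *If the hitting costs admit $R$-guides, then there is a deterministic learner with $w$ drafts and ratio at most $40\,\kappa(w,R)$. In particular, in every norm:*

*(i) convex costs admit ratio $O(\kappa(w,d))$;*

*(ii) possibly non-convex costs satisfying Condition I with $\lambda\le1$ admit ratio $O(\kappa(w,1/\lambda))$.*

Both bounds match Theorem 2. For small $\lambda$, the guarantee of SFHC with a window of length $2$ has order $1/\lambda$, whereas two drafts give order $1/\sqrt\lambda$.

*Proof.* Fix a phase $L$ and cut it into *chunks*. A chunk ends in the first round in which the guide's cost within the chunk exceeds $L$. At most $R$ chunks are completed.

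The first draft in round $t$ is $z_t$, unless $t$ completes a chunk. In that case it is the last point $y$ of an optimal trajectory for rounds $1,\dots,t$, which satisfies $f_t(y)+\|y\|\le L$.

The first drafts of a completed chunk form a tour of cost at most $5L$. It costs at most $L$ to reach the guide, $L$ to follow it, $2L$ to move to $y$, and $L$ to serve the last round and return. An unfinished chunk costs at most $3L$. By (2), any run of chunks can be *merged* by rewriting it as one tour of cost at most $2L$.

We schedule the merges as in [16]. The schedule $\mathcal S(w,k)$ handles $\binom{w+k}k-1$ completed chunks. It keeps them in at most $k$ tours and writes each entry at most $w$ times. It is empty if $w=0$ or $k=0$. Otherwise it has three steps.

1. Run $\mathcal S(w-1,k)$.
2. When one more chunk is completed, merge it with all the chunks from step 1, and never touch these entries again. If $w=1$, there is only one chunk and no rewriting is needed.
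3. Run $\mathcal S(w,k-1)$ on the following chunks.

The stated properties follow by induction and Pascal's identity. With $k=\kappa(w,R)$, the schedule handles every completed chunk. The phase then always costs at most $5(k+1)L\le10kL$ as a tour, and the doubling principle gives ratio $40k$.

Finally, $\binom{w+k}k=\prod_{i=1}^w\frac{k+i}i$, and replacing $k$ by $5k$ at least triples the first factor. Thus $\kappa(w,3R)\le5\kappa(w,R)$, and (i) and (ii) follow from Lemma 3. ∎

## 7 Concluding Remarks

A prediction window limits both how often and how late a decision can be rewritten. We have shown that its failure for Convex Body Chasing comes from the second limit. Under the first alone, near-optimal cost is possible for all convex hitting costs, and the optimal trade-off depends on the geometry of the norm.

Several questions remain. In Euclidean space, the number of drafts needed beyond $\log_2\log_2d$ has an upper bound of order $\varepsilon^{-3}\log(1/\varepsilon)$, while our lower bound has order $\varepsilon^{-1}\log(1/\varepsilon)$. In general norms, the factors $d$ and $\varepsilon^{-1}\log(1/\varepsilon)$ are each necessary, but we do not know whether their product is. Our bounds do not determine the trade-off in $\ell_1$, and we have not addressed running time. It would also be interesting to treat movement costs, such as squared norms, that satisfy only the approximate triangle inequality of [1].

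## A Proof of Lemma 1

Let $\gamma=\min(1,c_0/25)$. Suppose some algorithm $A$ pays more than $\gamma n$ with probability less than $\gamma$ on every instance of optimal cost at most $1$.

Let $A'$ follow $A$ until the next move would take its total above $\gamma n$. From then on, $A'$ follows the algorithm of Fact A, simulated from round $1$. By routing this switch through the origin, we see that on the instances above $A'$ has expected cost at most $2\gamma n+\gamma\cdot n=3\gamma n$.

Now take an arbitrary instance. In each phase $L$, follow a copy of $A'$ scaled by $L$ and simulated from round $1$. The resulting tour costs at most twice what that copy pays, hence at most $6\gamma nL$ in expectation. By the doubling principle, this algorithm has ratio at most $24\gamma n<c_0n$, contradicting Fact B. ∎

## B Proof of Lemma 3

Let $f_t^L$ equal $f_t$ on the closed ball of radius $L$ about the origin, and be infinite elsewhere. As long as $OPT_t\le L$, an optimal trajectory $x^*$ for the first $t$ rounds stays in this ball. The restriction therefore leaves the optimal cost unchanged.

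For convex costs, apply Fact A to the finite convex functions
$$\tilde f_s(x)=\min_y\big(f_s^L(y)+2\|x-y\|\big)\le f_s^L(x).$$
If that algorithm plays $\tilde x_s$, let $z_s$ attain the minimum defining $\tilde f_s(\tilde x_s)$. Replacing $\tilde x_s$ by $z_s$ adds at most $2\|\tilde x_s-z_s\|$ to the movement, and this amount is already included in $\tilde f_s(\tilde x_s)$. Hence $C_t(z)\le(d+1)L$ and $\|z_s\|\le L$.

Under Condition I, let $z_s$ minimize $f_s^L$, as in the greedy case of SFHC [1]. Then $f_s(z_s)\le f_s(x_s^*)$, and
$$\|z_s-x_s^*\|\le\|z_s-v_s\|+\|x_s^*-v_s\|\le\frac{f_s(z_s)+f_s(x_s^*)}{2\lambda}\le\frac{f_s(x_s^*)}\lambda.$$
Consequently $C_t(z)\le C_t(x^*)+2\sum_{s\le t}\|z_s-x_s^*\|\le(1+2/\lambda)L$. ∎
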